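# First-Order Constraint Linearization with $\mathcal O(\varepsilon^{-5/3})$ Complexity for Regular Nonlinear Programs with Lipschitz Third Derivatives

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper studies how quickly a projected gradient and constraint linearization method can reach an approximate KKT point. Torrisi et al. proved convergence of such a method, without a rate, by means of an $\ell_p$ merit function. We add to their iteration an occasional momentum phase that reuses the current linearization.**

**Suppose that, along the iterates, the constraint Jacobian has uniformly full rank, the constraint values are bounded and the objective is bounded below. Suppose also that the data have bounded derivatives up to a Lipschitz third derivative nearby. Then the method finds an $\varepsilon$-KKT pair with $\mathcal O(\varepsilon^{-5/3})$ evaluations of functions and first derivatives, without knowing any problem constant. The exponent is optimal among dimension-free bounds for deterministic first-order methods. The iterates still converge if they are bounded and the critical points are finite in number.**

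**We obtain the same order for inequality constraints under a linear independence condition. With known constants, we also obtain it for rank-deficient equality constraints under a Polyak–Łojasiewicz condition.**

## I. Introduction

The nonlinear programs of Model Predictive Control (MPC) can be solved with or without second derivatives. Sequential Quadratic Programming (SQP) with a Hessian model takes few iterations, but each is expensive. Constraint linearization methods [1], [2] take cheap iterations, each of which projects a gradient step onto an affine approximation of the feasible set. The main result of Torrisi et al. [1, Theorem 7] is that this iteration, globalized with an $\ell_p$ merit function, converges to a Karush-Kuhn-Tucker (KKT) point. It assumes full-rank Jacobians, bounded iterates and finitely many critical points.

Later work has quantified this convergence. For regular equality constraints, line-search SQP [3] and a smoothed exact penalty method [4] reach an $\varepsilon$-KKT point with $\mathcal O(\varepsilon^{-2})$ first-order evaluations. The related landing method is analyzed in [5]. If Hessians are evaluated and are Lipschitz, $\mathcal O(\varepsilon^{-3/2})$ iterations suffice [6].

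Without constraints, first-order methods benefit from additional smoothness. They need $\mathcal O(\varepsilon^{-7/4})$ gradients when the Hessian is Lipschitz [7], and $\mathcal O(\varepsilon^{-5/3}\log(1/\varepsilon))$ when the third derivative is Lipschitz [8]. Zhou [9] showed that both exponents are optimal for deterministic methods in high dimension.

The closest constrained results concern the first of these exponents. The method of [10] attains $7/4$, up to logarithms, on manifolds whose exponential map is available. The framework of [11] treats inequality constraints by running unconstrained methods, including that of [7], on local surrogate functions. Smoothness does not help in every constrained setting, and an $\Omega(\varepsilon^{-2})$ barrier is reported in [12]. We are not aware of a dimension-free first-order bound with exponent below $7/4$ for general nonlinear equality constraints.

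In this work, we extend the algorithm of [1] so that it keeps its convergence property and needs only $\mathcal O(\varepsilon^{-5/3})$ evaluations, with no logarithmic factor. The bound requires uniform rank and boundedness conditions and Lipschitz third derivatives (Assumptions 1 and 2). It is proved for the extended algorithm, not for the original one.

The main observation is that three feasibility corrections with a *frozen* Jacobian produce an unconstrained surrogate whose gradient needs only first derivatives. On a ball of radius of order $r$, the corrected points are feasible up to $\mathcal O(r^4)$, and the gradient of the surrogate equals a Lagrangian gradient up to $\mathcal O(r^3)$. These are the accuracies that third-order acceleration requires.

Several ingredients are borrowed. Composing the objective with a feasibility-improving map is the idea of constraint dissolving [13], and local surrogates appear in [11]. The use of third-order smoothness to turn a failure of convexity into descent is due to [8]. Our momentum recursion and its potential function are a form of FISTA-G [14], which builds on [15].

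## II. The optimization algorithm

The problem of interest is

$$\min_{z\in\mathbb R^n} J(z)\quad\text{s.t. } h(z)=0, \tag{1}$$

with $J:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ of class $C^2$. We write $\|\cdot\|$ for the Euclidean norm and the operator norms it induces, and $\mathbb B$ for the closed unit ball. The columns of $\nabla h(z)\in\mathbb R^{n\times m}$ are the constraint gradients, and $\nabla\mathcal L(z,\nu):=\nabla J(z)+\nabla h(z)\nu$.

A pair $(z,\nu)$ is an *$\varepsilon$-KKT pair* if

$$\|\nabla\mathcal L(z,\nu)\|\le\varepsilon,\qquad \|h(z)\|\le\varepsilon. \tag{2}$$

If (2) holds with $\varepsilon=0$, then $z$ is a *critical point*. One *evaluation* returns $J$, $h$ and their first derivatives at one point.

We first recall the step of [1]. Let the step sizes $\alpha^{(i)}$ lie in a fixed compact subset of $(0,\infty)$. The direction $d^{(i)}$ and the multiplier $\nu_{\rm G}^{(i)}$ at $z^{(i)}$ solve

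$$d^{(i)}=-\alpha^{(i)}\nabla\mathcal L(z^{(i)},\nu_{\rm G}^{(i)}),\qquad h(z^{(i)})+\nabla h(z^{(i)})^\top d^{(i)}=0. \tag{3}$$

For $p\in[1,\infty]$ and $1/p+1/q=1$, the merit function and the penalty update are

$$\gamma_p(z,\rho):=J(z)+\rho\|h(z)\|_p,\qquad \rho^{(i)}:=\max\{\rho^{(i-1)},\ \|\nu_{\rm G}^{(i)}\|_q+1\}. \tag{4}$$

This update differs from that of [1] in always keeping a unit margin. With $D^{(i)}:=\nabla J(z^{(i)})^\top d^{(i)}-\rho^{(i)}\|h(z^{(i)})\|_p$ and $\sigma\in(0,1)$, a step $t$ is accepted if

$$\gamma_p(z^{(i)}+td^{(i)},\rho^{(i)})\le\gamma_p(z^{(i)},\rho^{(i)})+\sigma tD^{(i)}. \tag{5}$$

The search starts at $t=1$ and replaces a rejected $t$ by a value in $[\tau_1t,\tau_2t]$, where $0<\tau_1\le\tau_2<1$.

*Assumption 1:* The iterates lie in a set $\Omega$, and there are constants $0<\kappa\le L$ and $J_{\rm low}$ such that:

(a) $\|\nabla h(z)w\|\ge\kappa\|w\|$ for all $z\in\Omega$ and $w\in\mathbb R^m$;

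(b) $J\ge J_{\rm low}$ and $\|h\|\le L$ on $\Omega$, and the first and second derivatives of $J$ and $h$ are bounded by $L$ on $\Omega+\mathbb B$.

*Assumption 2:* For each $z\in\Omega$, the third derivatives of $J$ and $h$ exist, are bounded by $L$ and are $L$-Lipschitz on $z+\mathbb B$.

The set $\Omega$ may be unbounded. If it is compact, as in [1], then (b) is automatic and Assumption 2 holds for all $C^4$ data. In [1], full rank is required at each iterate, and the multipliers are inferred to be bounded. That inference needs uniformity, which (a) makes explicit. With this reading, the result to be improved is the following.

*Proposition 1 ([1, Theorem 7]):* Let Assumption 1 hold with $\Omega$ compact, and let (1) have finitely many critical points. Then the iterates and multipliers of [1, Algorithm 2] converge to a KKT pair. □

Below, $C$ and $c$ denote positive constants whose values may change from line to line. They depend only on $L$, $\kappa$, the initial gap $J(z^{(1)})-J_{\rm low}$, the parameters of the algorithm and, if $p\ne2$, on $m$. They do not depend on $n$ or $\varepsilon$.

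Section II-A quantifies the step (3)–(5). Sections II-B and II-C construct the surrogate and the momentum phase, and Section II-D combines them.

### A. Descent via the $\ell_p$ merit function

The following estimates are standard, compare [1], [3]. We allow the line-search point to be replaced by any better point.

*Lemma 2:* Let Assumption 1 hold. Suppose that $\gamma_p(\cdot,\rho^{(i)})$ is no larger at $z^{(i+1)}$ than at the point accepted by (5). Then $\|\nu_{\rm G}^{(i)}\|$, $\rho^{(i)}$ and the number of trials in each line search are at most $C$. Moreover, $\delta_i:=\gamma_p(z^{(i)},\rho^{(i)})-\gamma_p(z^{(i+1)},\rho^{(i)})$ satisfies

$$\delta_i\ge c\big(\|d^{(i)}\|^2+\|h(z^{(i)})\|\big),\qquad \sum_i\delta_i\le C. \tag{6}$$

□

*Proof:* We drop the index $i$ and put $A=\nabla h(z)$. By (3),

$$\nu_{\rm G}=(A^\top A)^{-1}\big(h(z)/\alpha-A^\top\nabla J(z)\big). \tag{7}$$

Thus $\nu_{\rm G}$, $d$ and $\rho$ are bounded. By (3), (4) and Hölder's inequality,

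$$D=-\|d\|^2/\alpha+h(z)^\top\nu_{\rm G}-\rho\|h(z)\|_p\le-\|d\|^2/\alpha-\|h(z)\|_p .$$

For $t\le1$ with $t\|d\|\le1$, Taylor's theorem and $A^\top d=-h(z)$ give

$$\gamma_p(z+td,\rho)\le\gamma_p(z,\rho)+tD+Ct^2\|d\|^2 .$$

Hence (5) holds for all $t\le\bar t$, where $\bar t\in(0,1]$ is a constant. The search therefore ends after at most $C$ trials with $t\ge\tau_1\bar t$, which proves the first inequality in (6). Finally,

$$\sum_{i=1}^{I}\delta_i\le\gamma_p(z^{(1)},\rho^{(1)})-J_{\rm low}+\sum_{i=2}^{I}(\rho^{(i)}-\rho^{(i-1)})\|h(z^{(i)})\|_p\le C,$$

because $\rho^{(i)}$ is nondecreasing and bounded. ■

### B. An unconstrained surrogate via a frozen linearization

Fix $z\in\Omega$, and let $A:=\nabla h(z)$ and $B:=A(A^\top A)^{-1}$. Then $A^\top B=I$ and $\|B\|\le1/\kappa$. For $x\in\mathbb R^n$, define

$$\xi_0:=x,\qquad \xi_{j+1}:=\xi_j-Bh(\xi_j)\quad(j=0,1,2),\qquad f_z(x):=J(\xi_3). \tag{8}$$

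We write $\xi_3(x)$ when the argument matters. By the chain rule, $\nabla f_z(x)=\pi_0$, where

$$\pi_3:=\nabla J(\xi_3),\qquad w_j:=-B^\top\pi_{j+1},\qquad \pi_j:=\pi_{j+1}+\nabla h(\xi_j)w_j\quad(j=2,1,0). \tag{9}$$

We also set $\nu(x):=w_0+w_1+w_2$. Computing $f_z(x)$, $\nabla f_z(x)$ and $\nu(x)$ takes four evaluations and reuses the factorization of $A^\top A$ from (7).

*Lemma 3:* Let Assumption 1 hold. There are $r_0,C>0$, depending only on $L$ and $\kappa$, with the following property. If $0<r\le r_0$, $\|h(z)\|\le r^4$ and $x\in z+12r\mathbb B$, then

$$\|\xi_3-z\|\le\min\{Cr,1\},\qquad \|h(\xi_3)\|\le Cr^4,\qquad |f_z(z)-J(z)|\le Cr^4, \tag{10}$$

$$\|\nu(x)\|\le C,\qquad \|\nabla\mathcal L(\xi_3,\nu(x))-\nabla f_z(x)\|\le Cr^3. \tag{11}$$

If Assumption 2 also holds, then $\|\nabla^2f_z\|\le C$ and $\nabla^3f_z$ is $C$-Lipschitz on $z+12r\mathbb B$. □

*Proof:* Let $C_0=12$, $C_{j+1}=C_j+(1+LC_j)/\kappa$ and $r_0=1/C_3$. If $\|\xi_j-z\|\le C_jr$, then $\|h(\xi_j)\|\le(1+LC_j)r$, and so $\|\xi_{j+1}-z\|\le C_{j+1}r$. Thus every $\xi_j$ lies in $z+C_3r\mathbb B\subseteq z+\mathbb B$.

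Since $h(\xi_j)+A^\top(\xi_{j+1}-\xi_j)=0$, we have

$$h(\xi_{j+1})=\int_0^1\big(\nabla h(\xi_j+t(\xi_{j+1}-\xi_j))-A\big)^\top(\xi_{j+1}-\xi_j)\,dt .$$

It follows that $\|h(\xi_{j+1})\|\le Cr\|h(\xi_j)\|$, and therefore

$$\|h(\xi_j)\|\le Cr^{j+1},\qquad\|\xi_3-\xi_j\|\le Cr^{j+1}\qquad(j=0,\dots,3).$$

For $x=z$, the same recursion gives $\|\xi_3-z\|\le C\|h(z)\|\le Cr^4$. This proves (10).

Next, $\|w_2\|\le L/\kappa$. For $j=1,2$, (9) and $B^\top A=I$ give

$$w_{j-1}=B^\top\big(A-\nabla h(\xi_j)\big)w_j .$$

Hence $\|w_j\|\le Cr^{2-j}$. Each term on the right of

$$\nabla\mathcal L(\xi_3,\nu(x))-\nabla f_z(x)=\sum_{j=0}^2\big(\nabla h(\xi_3)-\nabla h(\xi_j)\big)w_j$$

then has norm at most $Cr^{j+1}r^{2-j}=Cr^3$. This proves (11).

Under Assumption 2, both $J$ and the map $\xi\mapsto\xi-Bh(\xi)$ have three bounded derivatives and a Lipschitz third derivative on $z+\mathbb B$. All the $\xi_j$ lie in this ball, so the chain rule gives the last claim. ■

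### C. Descent or stationarity via a momentum sweep

The next procedure acts on a function $F$ near a point $z$. It has one integer parameter $K\ge2$, and we put $r:=1/K$. Its momentum coefficients $\theta_k$ are defined by

$$\beta_1:=2,\qquad \beta_{k+1}:=1+\sqrt{\beta_k^2-\beta_k+1},\qquad \theta_k:=\frac{\beta_k-1}{\beta_{k+1}} .$$

Since $\beta_{k+1}\ge\beta_k+1/2$, we have

$$\beta_k\ge\frac{k+3}{2},\qquad 0<\theta_k<1,\qquad \beta_{k+1}(\beta_{k+1}-2)=\beta_k(\beta_k-1). \tag{12}$$

Two operations are used, and a return from either one ends the sweep.

- TEST$(x)$: if $\|x-z\|>12r$, return *failure*. Otherwise, if $F(x)\le F(z)-r^4$, return $x$ as a *descent point*.
- PROBE$(u,\bar x)$: if $\bar x\ne u$, apply TEST to the four points $u+t(\bar x-u)/\|\bar x-u\|$ with $t\in\{\pm5r,\pm10r\}$.

---

**Algorithm 1** SWEEP$(F,z,K)$

1. SET $G(x):=F(x)+\frac{r^2}{2}\|x-z\|^2$ and $x_{K+1}=x_K=z$.
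2. If $\nabla F(z)\neq0$, TEST$\big(z-r\nabla F(z)/\|\nabla F(z)\|\big)$.
3. For $k=K,K-1,\dots,1$:
   - SET $\bar x_k=x_k+\theta_k(x_k-x_{k+1})$ and PROBE$(x_k,\bar x_k)$.
   - SET $x_{k-1}=\bar x_k-\nabla G(\bar x_k)$ and TEST$(x_{k-1})$.
4. For $k=2,\dots,K$, PROBE$(x_0,\bar x_k)$.
5. If $\|\bar x_1-z\|\le12r$ and $\|\nabla F(\bar x_1)\|\le11r^3$, return $\bar x_1$ as a *near-stationary point*. Otherwise, return *failure*.

---

The index runs backwards, so $x_0$ is the last iterate. A sweep evaluates $F$ or $\nabla F$ at no more than $10K$ points, and any point it returns lies in $z+12r\mathbb B$.

*Lemma 4:* Suppose that $\|\nabla^2F\|\le1/2$ and that $\nabla^3F$ is $\frac1{20}$-Lipschitz on $z+12r\mathbb B$. Then Algorithm 1 does not return failure. □

*Proof:* We may assume that no descent point is returned. Then every tested point $x$ in the ball satisfies

$$F(x)>F(z)-r^4. \tag{13}$$

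Step 2 gives $r\|\nabla F(z)\|-r^2/4<r^4$, so $\|\nabla F(z)\|\le r/2$. Also, $\|\nabla^2G\|\le1$ on the ball.

*Step 1: the probes certify convexity.* Let $\|u-z\|\le\sqrt2r$, $F(u)\le F(z)$ and $0<\|\bar x-u\|\le\sqrt2r$, and suppose that PROBE$(u,\bar x)$ is called. Its four points lie in the ball. Define

$$\varphi(t):=F\Big(u+t\frac{\bar x-u}{\|\bar x-u\|}\Big)-F(u),$$

and let $P$ be the cubic Taylor polynomial of $\varphi$ at $0$. For $|t|\le10r$,

$$|\varphi(t)-P(t)|\le t^4/480,\qquad|\varphi''(t)-P''(t)|\le t^2/40 .$$

By (13), $\varphi\ge-r^4$ at $\pm5r$ and $\pm10r$, so $P\ge-22r^4$ at these points. Every cubic with $P(0)=0$ satisfies

$$2P(\mp5r)+P(\pm10r)=75r^2P''(\pm5r/3).$$

Since $P''$ is affine, $P''\ge-\frac{66}{75}r^2$ on $[-5r/3,5r/3]$. Thus $\varphi''\ge-(\frac{66}{75}+\frac1{20})r^2\ge-r^2$ on $[0,\sqrt2r]$, and $G$ is convex on the segment $[u,\bar x]$.

Let $x^+:=\bar x-\nabla G(\bar x)$, and suppose that $x^+$ lies in the ball. We have $G(x^+)\le G(\bar x)-\frac12\|\nabla G(\bar x)\|^2$ by smoothness, and $G(\bar x)\le G(u)+\nabla G(\bar x)^\top(\bar x-u)$ by convexity on the segment. Together these give

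$$2\big(G(x^+)-G(u)\big)\le\|\bar x-u\|^2-\|x^+-u\|^2. \tag{14}$$

This also holds when $\bar x=u$.

*Step 2: the sweep stays in the ball.* Let $v_k:=x_k-x_{k-1}$, so that $v_{K+1}=0$ and $\bar x_k=x_k-\theta_kv_{k+1}$. We show by downward induction that $x_k$ satisfies (13) and

$$G(x_k)+\tfrac12\|v_{k+1}\|^2\le F(z). \tag{15}$$

Both are clear for $k=K$. Suppose that they hold for the indices $k,\dots,K$, with $k\ge1$. Then $F(x_k)\le F(z)$ and $\|v_j\|\le\sqrt2r^2$ for all $j>k$. Since $Kr=1$, both $x_k$ and $\bar x_k$ lie within $\sqrt2r$ of $z$.

It follows that $\|\nabla G(\bar x_k)\|\le r/2+\sqrt2r$ and $\|x_{k-1}-z\|<4r$. So no test in this pass of the loop returns failure, and $x_{k-1}$ satisfies (13). Inequality (14) with $u=x_k$ gives

$$2\big(G(x_{k-1})-G(x_k)\big)\le\theta_k^2\|v_{k+1}\|^2-\|v_k\|^2, \tag{16}$$

which proves (15) for $k-1$.

Consequently $\|v_j\|\le\sqrt2r^2$ for all $j$, $F(x_0)\le F(z)$ and $\|x_0-z\|\le\sqrt2r$. Put $\zeta_k:=x_k-x_0$. Then

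$$\|\bar x_k-x_0\|=\|\zeta_k-\theta_kv_{k+1}\|\le\sum_{j=1}^K\|v_j\|\le\sqrt2r .$$

Thus the probes based at $x_0$ lie in the ball, and (14) with $u=x_0$ gives, for $k=2,\dots,K$,

$$2\big(G(x_{k-1})-G(x_0)\big)\le\|\zeta_k-\theta_kv_{k+1}\|^2-\|\zeta_{k-1}\|^2. \tag{17}$$

*Step 3: the last gradient is small.* Define $\omega_0:=1$, $b_k:=\omega_{k-1}/\beta_k$ and $\omega_k:=\omega_{k-1}-b_k$. These numbers are positive. By (12) and the definition of $\theta_k$,

$$b_k\theta_k=b_{k+1},\qquad \omega_{k-1}\theta_k^2=\omega_k-2b_{k+1}. \tag{18}$$

Let $\Delta_k:=2(G(x_k)-G(x_0))$ and

$$V_k:=\omega_k\Delta_k+(\omega_k-2b_{k+1})\|v_{k+1}\|^2-2b_{k+1}\zeta_k^\top v_{k+1}.$$

For $2\le k\le K$, add $\omega_k$ times (16) to $b_k$ times (17). Using $\zeta_k=\zeta_{k-1}+v_k$, we obtain

$$\begin{aligned}\omega_{k-1}\Delta_{k-1}-\omega_k\Delta_k\le{}&\omega_{k-1}\theta_k^2\|v_{k+1}\|^2-2b_k\theta_k\zeta_k^\top v_{k+1}\\&-(\omega_{k-1}-2b_k)\|v_k\|^2+2b_k\zeta_{k-1}^\top v_k .\end{aligned}$$

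By (18), this says that $V_{k-1}\le V_k$.

At one end, $V_K=\omega_K\Delta_K\le2\omega_Kr^4$ by (13). At the other, $\omega_1=b_1=1/2$ and $\zeta_1=v_1$, so (18) and (16) give

$$V_1=\tfrac12\Delta_1+\theta_1^2\|v_2\|^2-\theta_1v_1^\top v_2\ge\tfrac12\|v_1-\theta_1v_2\|^2=\tfrac12\|\nabla G(\bar x_1)\|^2 .$$

Therefore $\|\nabla G(\bar x_1)\|^2\le4\omega_Kr^4$.

It remains to bound $\omega_K$. For $k\ge2$, let $\chi_k:=\beta_k(\beta_k-2)$. By (12), $\chi_2=2$, $\chi_k\ge k(k+2)/4$ and $1-1/\beta_k=(\chi_k+1)/\chi_{k+1}$. Hence

$$\omega_K=\frac1{\chi_{K+1}}\prod_{k=2}^K\Big(1+\frac1{\chi_k}\Big)\le\frac4{K^2}\exp\Big(\sum_{k\ge2}\frac4{k(k+2)}\Big)=4e^{5/3}r^2\le22r^2 .$$

We conclude that

$$\|\nabla F(\bar x_1)\|\le\|\nabla G(\bar x_1)\|+r^2\|\bar x_1-z\|\le(\sqrt{88}+\sqrt2)r^3\le11r^3,$$

so $\bar x_1$ is returned as a near-stationary point. ■

### D. Global convergence and complexity

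Algorithm 2 takes the step of Section II-A at every iteration and attempts a sweep once every $K$ iterations. The sweep acts on $af_z$, where the scaling $a$ is adapted so that no smoothness constant has to be known.

---

**Algorithm 2** First-order algorithm with $\ell_p$ merit function and momentum sweeps

INITIALIZE $z^{(1)}\in\mathbb R^n$, $\rho^{(0)}>0$, $K=2$ and $a=1$. For $i=1,2,\dots$, with $z=z^{(i)}$:

1. COMPUTE $d^{(i)}$ and $\nu_{\rm G}^{(i)}$ from (3). If $d^{(i)}=0$, REPORT $(z,\nu_{\rm G}^{(i)})$ and STOP.
2. SET $\rho^{(i)}$ by (4), find $t$ by the search (5), and SET $z^{(i+1)}=z+td^{(i)}$.
3. If $K$ divides $i$ and $\|h(z)\|\le K^{-4}$, run SWEEP$(af_z,z,K)$ and distinguish three cases.
   - (a) It returns a descent point $x$ with $\gamma_p(\xi_3(x),\rho^{(i)})\le\gamma_p(z,\rho^{(i)})-K^{-4}$. Replace $z^{(i+1)}$ by $\xi_3(x)$ if this lowers $\gamma_p(\cdot,\rho^{(i)})$.
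   - (b) It returns a near-stationary point $x$. REPORT $(\xi_3(x),\nu(x))$ and SET $K\leftarrow2K$.
   - (c) In any other case, SET $a\leftarrow a/2$ and $K\leftarrow2K$.

---

Lemma 2 applies to these iterates. If the algorithm stops, then by (3) the last reported pair is an exact KKT pair.

*Lemma 5:* Under Assumption 1, each value of $K$ is used for at most $CK^5$ iterations. The first $i$ iterations require at most $Ci$ evaluations. □

*Proof:* Consider a completed iteration whose index $i$ is a multiple of $K$ and which leaves $K$ unchanged. Either $\|h(z^{(i)})\|>K^{-4}$ or case (a) occurs. In both situations $\delta_i\ge cK^{-4}$. By (6), there are at most $CK^4$ such iterations, which proves the first claim.

Suppose that consecutive sweeps occur at iterations $i'<i''$, the first with parameter $K$. Both indices are multiples of $K$, so $K\le i''-i'$. The parameter of the last sweep up to iteration $i$ is at most $i$. The parameters of all these sweeps therefore sum to at most $2i$. A sweep costs at most $40K$ evaluations, and the rest of an iteration costs at most $C$. ■

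*Lemma 6:* Under Assumptions 1 and 2, case (c) occurs at most $j_0$ times, for a constant $j_0$. In particular, $a\ge2^{-j_0}$. □

*Proof:* After $j$ occurrences of (c), we have $a=2^{-j}$ and $r=1/K\le2^{-j-1}$. Once $j$ exceeds a constant, $r\le r_0$, and by Lemma 3 the function $F=af_z$ satisfies the hypotheses of Lemma 4. The sweep then cannot return failure.

If it returns a descent point $x$, then $f_z(x)\le f_z(z)-r^4/a$. By (10) and the bound on $\rho^{(i)}$,

$$\gamma_p(\xi_3(x),\rho^{(i)})\le f_z(x)+Cr^4\le J(z)-(1/a-C)r^4 .$$

Since $J(z)\le\gamma_p(z,\rho^{(i)})$, case (a) occurs as soon as $1/a\ge C+1$. Hence (c) cannot occur once $j$ reaches a suitable constant $j_0$. ■

*Theorem 7:* Let Algorithm 2 satisfy Assumption 1.

(i) Suppose that the iterates are bounded and that (1) has finitely many critical points. Then either the algorithm stops at a KKT pair, or $(z^{(i)},\nu_{\rm G}^{(i)})$ converges to one.

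(ii) Suppose that Assumption 2 holds. Then, for every $\varepsilon\in(0,1]$, the algorithm reports an $\varepsilon$-KKT pair $(z,\nu)$ within its first

$$C\,\varepsilon^{-5/3}$$

evaluations. This pair satisfies $z\in\Omega+\mathbb B$ and $\|\nu\|\le C$. □

*Proof:* (i) Suppose that the algorithm does not stop. By (6), $d^{(i)}\to0$ and $h(z^{(i)})\to0$. The multipliers are bounded, so (3) shows that every accumulation point is critical.

By Lemma 5, $K\to\infty$. By (10), the moves made in case (a) eventually have length at most $C/K$. Hence $z^{(i+1)}-z^{(i)}\to0$. A bounded sequence with this property has a connected set of accumulation points [16]. Here that set is finite, so it is a single point $z^\star$. Assumption 1(a) holds at $z^\star$ by continuity, and (7) shows that $\nu_{\rm G}^{(i)}$ converges to the multiplier of $z^\star$.

(ii) Consider a pair reported in case (b) with $K\ge1/r_0$. By Lemmas 3 and 6, its point lies in $\Omega+\mathbb B$, its multiplier has norm at most $C$, and

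$$\|\nabla\mathcal L(\xi_3(x),\nu(x))\|\le(11/a+C)K^{-3}\le C_\star K^{-3},\qquad\|h(\xi_3(x))\|\le C_\star K^{-4}$$

for a constant $C_\star$.

Let $K_\varepsilon$ be the smallest power of two with $K_\varepsilon\ge1/r_0$ and $C_\star K_\varepsilon^{-3}\le\varepsilon$. Then $K_\varepsilon\le C\varepsilon^{-1/3}$. By Lemma 5, within

$$\sum_{j:\ 2^j\le2^{j_0}K_\varepsilon}C\,2^{5j}\le C\varepsilon^{-5/3}$$

iterations, the algorithm either stops at a KKT pair or leaves each of the values $K_\varepsilon,2K_\varepsilon,\dots,2^{j_0}K_\varepsilon$. In the latter situation, Lemma 6 shows that at least one of these $j_0+1$ values is left through case (b). The pair reported there satisfies (2). By Lemma 5, the number of evaluations is of the same order. ■

*Remark:* If $J\ge J_{\rm low}$ on $\mathbb R^n$, then a set $\Omega$ can be named in advance. Each iteration lowers the merit function and $\rho^{(i)}$ is nondecreasing, so

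$$R_i:=\|h(z^{(i)})\|_p+\big(J(z^{(i)})-J_{\rm low}\big)/\rho^{(i-1)}$$

is nonincreasing. It therefore suffices to verify Assumptions 1 and 2 on $\{z:\|h(z)\|_p\le R_1\}$. □

## III. Practical implementation

### A. Inequality constraints via exponential slack variables

Suppose that (1) also has constraints $g(z)\le0$, with $g:\mathbb R^n\to\mathbb R^l$. The squared slacks used in [1] do not control the signs of the multipliers. For $\mu\in(0,1]$, we instead consider

$$\min_{z,y}\ J(z)+\mu\sum_{j=1}^l(e^{y_j}-y_j)\quad\text{s.t. } h(z)=0,\quad g(z)+s=0,\quad\text{where } s_j:=e^{y_j}. \tag{19}$$

This is a logarithmic barrier problem with a linear damping term, as in [17], written in the variables $y=\log s$. Deducing the multiplier signs from a scaled barrier gradient is familiar from bound-constrained optimization [18]. The constraint gradients of (19) form the matrix

$$\begin{bmatrix}\nabla h(z)&\nabla g(z)\\0&\operatorname{diag}(s)\end{bmatrix}. \tag{20}$$

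At a feasible $z$ with $s=-g(z)$, this matrix has full column rank exactly when the gradients of the equality and active inequality constraints are linearly independent.

*Theorem 8:* Let $J$, $h$ and $g$ have locally Lipschitz third derivatives. Apply Algorithm 2 to (19), with an initialization and parameters that do not depend on $\mu$. Suppose that the iterates $(z,s)$ lie in a compact set $S$, independent of $\mu$, on which (20) has full column rank. Then at most $C_S\mu^{-5/3}$ evaluations produce $(z,\nu,\lambda)$ with $\lambda>0$ and

$$\|\nabla J(z)+\nabla h(z)\nu+\nabla g(z)\lambda\|\le C_S\mu,\qquad \|h(z)\|\le\mu,$$

$$g_j(z)\le\mu,\qquad |\lambda_jg_j(z)|\le C_S\mu\qquad(j=1,\dots,l).$$

The constant $C_S$ may depend on the problem, on $S$, on the initialization and on the parameters, but not on $\mu$. □

*Proof:* Let $\Omega:=\{(z,y):(z,e^y)\in S\}$. On $\Omega+\mathbb B$, both $z$ and $e^y$ are bounded. By compactness, the least singular value of (20) is bounded away from zero on $S$. Since $e^{y_j}-y_j\ge1$, the objective is bounded below on $\Omega$. Thus Assumptions 1 and 2 hold for (19), and the initial gap is bounded, uniformly in $\mu$.

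Apply Theorem 7(ii) with $\varepsilon=\mu/2$, and let $(\nu,\lambda')$ be the bounded multiplier it provides. Put $\lambda_j:=\lambda'_j+\mu$. The $y_j$-component of the Lagrangian gradient is

$$\mu(s_j-1)+\lambda'_js_j=\lambda_js_j-\mu .$$

Hence $\mu/2\le\lambda_js_j\le3\mu/2$, and in particular $\lambda_j>0$.

Replacing $\lambda'$ by $\lambda$ changes the $z$-component of the gradient by at most $\mu\sqrt l\,\|\nabla g(z)\|$. Finally, $\|h(z)\|\le\mu/2$ and $|g_j(z)+s_j|\le\mu/2$. These give $g_j(z)\le\mu/2$ and $|\lambda_jg_j(z)|\le(3+\lambda_j)\mu/2$. ■

Strict complementarity is not needed. Complementarity is measured here by the products $\lambda_jg_j(z)$, and we make no claim for stronger measures such as the norm of a projected gradient mapping.

### B. Redundant equality constraints

Assumption 1(a) excludes redundant constraints. For the complexity bound, it can be replaced by the weaker condition

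$$\|\nabla h(z)h(z)\|\ge\kappa\|h(z)\|. \tag{21}$$

This is a Polyak–Łojasiewicz inequality for $\|h\|^2$, used for instance in [19]. It allows $\nabla h$ to be rank deficient at every point.

*Theorem 9:* Let $R>0$ and $\Omega=\{z:\|h(z)\|\le R\}$. Suppose that Assumption 1(b), Assumption 2 and (21) hold on this set, with $0<\kappa\le L$. Given $z^{(1)}\in\Omega$, the constants $L,\kappa,R$ and $\varepsilon\in(0,1]$, a deterministic method finds an $\varepsilon$-KKT pair with at most $C\varepsilon^{-5/3}$ evaluations. Here $C$ depends only on $L$, $\kappa$, $R$ and $J(z^{(1)})-J_{\rm low}$. □

*Proof:* Fix $K=\lceil C'\varepsilon^{-1/3}\rceil$, $r=1/K$ and $a>0$. We take $C'$ large and $a$ small in terms of $L$, $\kappa$ and $R$.

*Restoration.* The Hessian of $\psi:=\frac12\|h\|^2$ has norm at most $3L^2$ on $\Omega+\mathbb B$. From a point of $\Omega$, a gradient step on $\psi$ of size $1/(3L^2)$ has length at most $\|h\|/(3L)\le1$. By (21), it multiplies $\psi$ by at most $1-\kappa^2/(3L^2)$. Repeated steps therefore stay in $\Omega$, and their total length is at most $C$ times the initial value of $\|h\|$. From $z^{(1)}$ we reach a point $z$ with $\|h(z)\|\le r^4$ in at most $C\log K$ steps, while $J$ increases by at most $C$.

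*Reduction.* At such a point $z$, let $A=\nabla h(z)$. Let the columns of $U$ be an orthonormal basis of the span of the eigenvectors of $A^\top A$ with eigenvalue at least $\kappa^2/4$. The proof of Lemma 3 uses the rank bound only at $z$. It therefore applies to the constraint $U^\top h$, with $\kappa/2$ in place of $\kappa$. If $U$ has no columns, the corrections are void and $\xi_3(x)=x$.

Let $\xi=\xi_3(x)$ with $x\in z+12r\mathbb B$. For $C'$ large, $\xi\in\Omega$ and $\|\nabla h(\xi)-A\|\le\kappa/4$. Since $\|A(I-UU^\top)\|\le\kappa/2$, (21) gives

$$\kappa\|h(\xi)\|\le L\|U^\top h(\xi)\|+\tfrac34\kappa\|h(\xi)\| .$$

Hence $\|h(\xi)\|\le(4L/\kappa)\|U^\top h(\xi)\|\le Cr^4$.

*Iteration.* Run SWEEP$(af_z,z,K)$ for the reduced constraint. For $a$ small, it does not fail, by Lemmas 3 and 4. If it returns a near-stationary point $x$, then $(\xi_3(x),U\nu(x))$ is an $\varepsilon$-KKT pair by (11), provided that $C'$ is large in terms of $a$.

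Otherwise it returns a descent point $x$, and $J(\xi_3(x))\le J(z)-(1/a-C)r^4$. At most $C$ restoration steps from $\xi_3(x)$ recover $\|h\|\le r^4$ and increase $J$ by at most $Cr^4$. These constants do not depend on $a$. So, for $a$ small, each cycle lowers $J$ by at least $r^4$ and costs at most $CK$ evaluations. There are at most $CK^4$ cycles, which gives $CK^5\le C\varepsilon^{-5/3}$ evaluations. ■

### C. Nonlinear Model Predictive Control problems

Consider the condensed MPC problem of [1, Section III-B], with input bounds and one terminal or contractive constraint. For (19), the matrix to be inverted in (7)–(9) is $\nabla g^\top\nabla g+\operatorname{diag}(s)^2$. This is the matrix of [1, Eq. (18)] with $s$ in place of the slack vector, so the closed-form inverse in [1, Eq. (22)] remains available.

A gradient of the surrogate needs a fixed number of forward simulations, adjoint recursions and applications of this inverse. By Lemma 5, the average arithmetic cost of an iteration is therefore within a constant factor of that in [1]. The constant in Theorem 8 may depend on the horizon.

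## IV. Optimality of the exponent

The exponent in Theorem 7(ii) matches the following lower bound.

*Proposition 10 ([9], main theorem, third-order case):* There is $c_0>0$ such that the following holds for every small enough $\varepsilon$ and every deterministic method that queries values and gradients, starting at $0$. In some dimension there is a $C^\infty$ function $f$, with $f(0)-\inf f\le1$ and with $1$-Lipschitz derivatives of orders one, two and three, on which the method needs at least $c_0\varepsilon^{-5/3}$ queries to reach $\|\nabla f\|\le\varepsilon$. □

*Corollary 11:* Consider the problems, of all dimensions, that satisfy Assumptions 1 and 2 with $L=3$, $\kappa=1$ and initial gap at most one. In the worst case over this class, every deterministic first-order method needs at least $c_0\varepsilon^{-5/3}-1$ evaluations to find an $\varepsilon$-KKT pair, for all small enough $\varepsilon$. □

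*Proof:* Given $f$ as in Proposition 10, let $z=(x,u)$ with $u\in\mathbb R$, and set $J(z)=f(x)$, $h(z)=u$ and $z^{(1)}=0$. The iterates of Algorithm 2 lie in $\Omega=\{(x,0):f(x)\le f(0)\}$. On this set, $\|\nabla f(x)\|^2\le2(f(x)-\inf f)\le2$. Hence both assumptions hold with the stated constants.

One evaluation for this problem amounts to one query of $f$, and any $\varepsilon$-KKT pair has $\|\nabla f(x)\|\le\varepsilon$. The claim follows by counting the output as one more query. ■

## V. Conclusion

We have added momentum sweeps with a frozen Jacobian to the constraint linearization method of [1]. The extended method retains convergence for bounded iterates and finitely many critical points under Assumption 1. If the third derivatives are also bounded and Lipschitz, it finds an $\varepsilon$-KKT pair with $\mathcal O(\varepsilon^{-5/3})$ evaluations, which is the best dimension-free order for deterministic first-order methods.

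These are worst-case results. We have not optimized the dependence on $L$ and $\kappa$, and we report no numerical experiments.
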